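\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}

\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ze}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Nearly Optimal Regret for\\ Decentralized Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
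\maketitle

\begin{abstract}
We revisit decentralized online convex optimization (D-OCO) with $n$ learners, horizon $T$, and a communication matrix of spectral gap $\rho$. Wan, Wei, Xue, Song, and Zhang proved regret bounds of $O(n\rho^{-1/4}\sqrt{T\log n})$ for convex losses and $O(n\rho^{-1/2}\log n\log T)$ for strongly convex losses, with lower bounds that match up to the factors in $\log n$. Their upper bounds, like the later variants, compare each learner with a virtual centralized learner across a delay. We give a proof with neither the virtual learner nor the delay. One block of accelerated gossip applies a doubly stochastic matrix whose entries are at least $1/(2n)$. Applied to the decisions, it halves their diameter and does not increase their total squared distance to the comparator, so the textbook analysis of gradient descent finishes the proof. For the logarithmic lower bound, we replace hypothesis tests and nested intervals by the variance of a Beta distribution. All bounds hold in the original model, with better constants.
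\end{abstract}

\section{Introduction}
In decentralized online convex optimization (D-OCO), $n$ learners occupy the vertices of an undirected graph. In round $t$, learner $i$ plays a point $\x_i(t)$ of a closed convex set $\K\subseteq\mathbb{R}^d$ and then sees its own convex loss $f_{t,i}$. The round ends with one gossip step: each learner posts a vector and receives the average of the nearby vectors, weighted by a prescribed matrix $P$. Every learner is judged on the sum $f_t=\sum_{j=1}^nf_{t,j}$, through the regret
\[
R_{T,i}=\sum_{t=1}^Tf_t(\x_i(t))-\min_{\x\in\K}\sum_{t=1}^Tf_t(\x).
\]

Let $\rho$ be the spectral gap of $P$. The main result of \citet{Wan25}, which extends \citet{Wan24}, is that every learner can achieve regret $O(n\rho^{-1/4}\sqrt{T\log n})$ for convex losses and $O(n\rho^{-1/2}\log n\log T)$ for strongly convex losses (their Theorem~1 and Corollaries~1--2), and that at most the factors in $\log n$ can be improved (their Theorems~2--4).\footnote{Numbers refer to the arXiv version. That paper also has a projection-free algorithm with larger regret, which we do not treat.} Their algorithm, AD-FTGL, groups the rounds into blocks and runs accelerated gossip on cumulative gradients. The gradients of one block are mixed during the next, so they act with a delay. The proof must therefore track the true average of the gradients, analyze a virtual learner that knows this average, and bound the drift of that learner during the delay.

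These steps disappear if the learners gossip their \emph{decisions}, which are known as soon as a block begins. \citet{Wan25} considered this option and set it aside because projections complicate the consensus error. Projections do shift the mean of the decisions, but there is no need to follow the mean. We follow only the diameter of the decisions and their total squared distance to the comparator. Projection increases neither. A block of gossip halves the first and does not increase the second. The resulting proof takes about a page, including the convergence of accelerated gossip, which the original proof imports.

We also shorten the lower bounds, chiefly the logarithmic one. Table~\ref{tab} compares the arguments. Our main proof attains the original regret bound with a simpler algorithm. Since Theorem~1 of \citet{Wan25} names AD-FTGL, Appendix~\ref{app} separately proves it for that exact algorithm. The main text does not depend on the appendix.

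\begin{table}[t]
\centering\small
\caption{What each proof needs.}\label{tab}
\medskip
\begin{tabular}{|p{2.3cm}|p{6.3cm}|p{5.2cm}|}
\hline
Step & \citet{Wan25} & This paper\\ \hline
Acceleration & Cited convergence theorem & Definition of Chebyshev polynomials\\ \hline
Consensus & Unrolling into virtual gossip sequences, one for each past block & One recursion for the diameter\\ \hline
Regret & Surrogate losses, virtual leader, be-the-leader lemma, stability lemma, drift over the delay & One telescoping sum\\ \hline
$\log T$ lower bound & Total variation estimate, two-point tests, epochs, nested intervals & One posterior variance\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
We review the work closest to ours and record where each tool comes from.

\subsection{Special D-OCO with $n=1$}
Online gradient descent has regret $O(\sqrt T)$ for convex losses \citep{Zinkevich03} and $O(\log T)$ for strongly convex losses \citep{Hazan07}. Our telescoping sum is the one from those papers. Both rates are optimal \citep{Abernethy08}. \citet{HazanKale14} prove the logarithmic lower bound by nested intervals. An older route, used by \citet{Vovk01} for the square loss, draws the bias of a coin from a Beta prior. We take that route.

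\subsection{General D-OCO with $n\ge2$}
\citet{Yan13} introduced decentralized online gradient descent (D-OGD), with regret $O(n^{5/4}\rho^{-1/2}\sqrt T)$ and $O(n^{3/2}\rho^{-1}\log T)$ in the two cases. \citet{Hosseini13} gave a dual averaging counterpart. The idea of spreading accelerated gossip \citep{LiuMorse11} over a block of rounds is due to \citet{Wan24,Wan25}, and so is the hard instance on a cycle. We keep both.

Later work covers changing environments \citep{WanBB25}, feedback delays \citep{Qiu26a}, and exp-concave losses \citep{Qiu26b}. The nearly optimal rates have been derived again under compressed communication \citep{Yang26b} and on manifolds \citep{Hu26}. These two papers restart the gossip recursion in every block, but they retain the regularized leader and the delay. The logarithmic lower bound of \citet{Qiu26a} reuses the nested intervals.

\paragraph{Discussions}
The closest algorithm we know is Top-DOGD \citep{Yang26a}, designed for compressed messages. It also gossips decisions over blocks, but it spends part of each block compensating for projection errors, and its convex bound scales as $\rho^{-1}$. \citet{Zhou26} simplify it by returning to cumulative gradients. The closest analysis we know is that of the unaccelerated method of \citet{Hu26}. It uses the same potential as ours, measures disagreement around the mean, and gives the rates of \citet{Yan13}.

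Our tools are individually classical. The potential is standard for projected consensus methods \citep{Nedic10}. Chebyshev gossip is used by \citet{Scaman17}, and \citet{Lian17} note that gossip can run while gradients are computed. The contraction of the diameter is Doeblin's argument for Markov chains \citep[see][Chapter~4]{LevinPeres17}. Our contribution is to show that together they suffice for the nearly optimal rates.

\section{Preliminaries}
We work under the assumptions of \citet{Wan25}. Vector norms are Euclidean, $\one$ is the all-ones vector, $J=\one\one^\top/n$, and $\Pi_\K$ is the projection onto $\K$, which is nonexpansive.

\begin{assum}\label{a1}
$P$ is symmetric, doubly stochastic, and positive semidefinite. For $i\ne j$, $P_{ij}=0$ unless $i$ and $j$ are adjacent. The gap $\rho=1-\sigma_2(P)$ is positive, where $\sigma_2$ is the second largest singular value.
\end{assum}
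\begin{assum}\label{a2}
Every $f_{t,i}$ is $G$-Lipschitz on $\K$. As in the original analysis, this is understood to include $\|\nabla f_{t,i}(\x)\|\le G$ for the (sub)gradients at $\x\in\K$.
\end{assum}
\begin{assum}\label{a3}
$\ze\in\K$, and $\|\x\|\le R$ on $\K$.
\end{assum}
\begin{assum}\label{a4}
For some $\alpha\ge0$ and all $t$, $i$, and $\x,\y\in\K$,
\[f_{t,i}(\y)\ge f_{t,i}(\x)+\langle\nabla f_{t,i}(\x),\y-\x\rangle+\tfrac\alpha2\|\y-\x\|^2.\]
\end{assum}

The Chebyshev polynomials are given by $\phi_0(s)=1$, $\phi_1(s)=s$, and $\phi_k(s)=2s\phi_{k-1}(s)-\phi_{k-2}(s)$. They satisfy $\phi_k(\cos s)=\cos ks$ and $\phi_k(\cosh s)=\cosh ks$. Fix an integer $L\ge L_0$, and put
\begin{equation}\label{eq:Q}
L_0=\left\lceil\frac{\ln(4n)}{\sqrt{2\rho}}\right\rceil,\qquad c=\cosh\sqrt{2\rho},\qquad Q=\frac{\phi_L(cP)}{\phi_L(c)}.
\end{equation}
By the recurrence, multiplying by $Q$ takes $L$ gossip steps. We need one fact about this matrix.

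\begin{lem}\label{lem:Q}
Under Assumption~\ref{a1}, $Q$ is doubly stochastic and all its entries are at least $1/(2n)$.
\end{lem}

\section{Main Results}
We state the algorithm with its guarantees, and then the lower bounds. The proofs are in Section~\ref{sec:proofs}.

\subsection{A Simple Algorithm with Nearly Optimal Regret}
Split the rounds into blocks $\T_z=\{(z-1)L+1,\dots,zL\}$ for $z=1,\dots,T/L$.\footnote{Like \citet{Wan25}, we take $T/L$ to be an integer. Otherwise the leftover rounds add at most $2nGRL$.} Learner $i$ plays a single point throughout block $z$, which we write as $\x_i(z)$. Given $h\ge0$ with $\alpha+h>0$, let $\mu_z=zL\alpha+2h$. The update is
\begin{equation}\label{eq:update}
\x_i(z+1)=\Pi_\K\Big(\y_i(z)-\frac{\g_i(z)}{\mu_z}\Big),\quad
\y_i(z)=\sum_{j=1}^nQ_{ij}\x_j(z),\quad
\g_i(z)=\sum_{t\in\T_z}\nabla f_{t,i}(\x_i(z)).
\end{equation}
This is D-OGD with blocks in place of rounds and $Q$ in place of $P$. Since $\y_i(z)$ does not depend on the gradients of block $z$, both sums are formed during that block. Algorithm~\ref{alg} does so with one gradient and one gossiped vector per learner and round.

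\begin{algorithm}[t]
\caption{Blocked D-OGD, run by every learner $i$ in parallel}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha$, $h$, $c$, $L$
\STATE \textbf{Initialization:} $\x_i(1)=\ze$
\FOR{$z=1,\dots,T/L$}
\STATE $\y_i^0=\x_i(z)$ and $\g_i(z)=\ze$
\FOR{$k=1,\dots,L$}
\STATE In round $t=(z-1)L+k$, play $\x_i(z)$ and add $\nabla f_{t,i}(\x_i(z))$ to $\g_i(z)$
\STATE $\y_i^k=c\sum_jP_{ij}\y_j^0$ if $k=1$, and $\y_i^k=2c\sum_jP_{ij}\y_j^{k-1}-\y_i^{k-2}$ otherwise
\ENDFOR
\STATE $\x_i(z+1)=\Pi_\K\big(\y_i^L/\phi_L(c)-\g_i(z)/\mu_z\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a4}, for every $L\ge L_0$ and every learner $i$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
R_{T,i}\le nhR^2+\sum_{z=1}^{T/L}\frac{9nL^2G^2}{\mu_z}.
\end{equation}
\end{thm}
\begin{cor}\label{cor1}
If $\alpha=0$ and $h=3G\sqrt{LT/2}/R$, then $R_{T,i}\le3nGR\sqrt{2LT}$.
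\end{cor}
\begin{cor}\label{cor2}
If $\alpha>0$ and $h=0$, then $R_{T,i}\le9nLG^2(1+\ln(T/L))/\alpha$.
\end{cor}
With $L=L_0$, these are the rates $O(n\rho^{-1/4}\sqrt{T\log n})$ and $O(n\rho^{-1/2}\log n\log T)$.

\begin{remark}
Theorem~1 of \citet{Wan25} has the block length and bound
\begin{equation}\label{eq:wan}
L=\left\lceil\frac{\sqrt2\ln\sqrt{14n}}{(\sqrt2-1)\sqrt\rho}\right\rceil,\quad
R_{T,i}\le nhR^2+\sum_{z=2}^{T/L}\frac{9nL^2G(G+\alpha R)}{\mu_{z-2}}+\sum_{z=1}^{T/L}\frac{12nL^2G(G+2\alpha R)}{\mu_z}.
\end{equation}
This $L$ is at least $L_0$, and the sum in \eqref{eq:upper} is termwise smaller than the last sum in \eqref{eq:wan}. Hence \eqref{eq:upper} implies \eqref{eq:wan} for every $\alpha$ and $h$.
\end{remark}

\subsection{Lower Bounds}
Let $n\ge4$ be even, let the graph be the $n$-cycle with adjacency matrix $A$, and take $P=I/2+A/4$. Its eigenvalues are $\cos^2(\pi k/n)$ for $0\le k<n$. Thus Assumption~\ref{a1} holds,\footnote{\citet{Wan25} use $(I+A)/3$, which has the eigenvalue $-1/3$. Our weights make $P$ positive semidefinite.} and
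\begin{equation}\label{eq:gap}
2/n\le\sqrt\rho=\sin(\pi/n)\le\pi/n.
\end{equation}
The next two theorems concern this network and allow arbitrary messages between neighbors. For randomized algorithms, they bound the expected regret.

\begin{thm}\label{thm:lower}
Let $\K=[-R/\sqrt d,R/\sqrt d]^d$. Suppose an algorithm communicates in $C$ fixed rounds before round $T$, and let $M=\max\{1,4C\sqrt\rho\}$.
\begin{enumerate}
\item[(a)] Some convex losses satisfying Assumption~\ref{a2} force $R_{T,1}\ge nGRT/\sqrt{8M}$.
\item[(b)] Some losses satisfying Assumptions~\ref{a2} and~\ref{a4} with $G=2\alpha R$ force $R_{T,1}\ge\alpha nR^2T/(8M)$.
\end{enumerate}
\end{thm}
For $C=T-1$ and $T\ge n$, part (a) gives $\Omega(n\rho^{-1/4}\sqrt T)$. The strongly convex rate needs one more argument.

\begin{thm}\label{thm:log}
Let $\K=[0,R/\sqrt d]^d$. For every algorithm and every $T$, some losses satisfying Assumptions~\ref{a2} and~\ref{a4} with $G=\alpha R$ force
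\[
R_{T,1}\ge\frac{\alpha nR^2}{96\sqrt\rho}\ln\Big(1+\frac{2T}n\Big).
\]
\end{thm}

\begin{remark}
These results contain Theorems~2--4 of \citet{Wan25}. If $n\le8C+16$, then \eqref{eq:gap} gives $M\le8(C+1)\sqrt\rho$, and we obtain their Theorems~2 and~3 with constants $1/8$ and $1/64$ in place of $\sqrt\pi/16$ and $\pi/256$. Otherwise $M\le2$, which gives their bounds $nGRT/4$ and $\alpha nR^2T/16$. Their Theorem~4 assumes $T>16n$ and has the smaller bound $16^{-5}\pi\alpha(n-2)R^2\big(\log_{16}(30(T-1)/n)-2\big)/(4\sqrt\rho)$.
\end{remark}

\section{Theoretical Analysis}\label{sec:proofs}
The first three subsections give the whole proof of the upper bounds. The last two prove the lower bounds.

\subsection{Proof of Lemma~\ref{lem:Q}}
The matrix $Q$ is symmetric and $Q\one=\one$. Since $\cosh s\le e^{s^2/2}$, we have $c(1-\rho)\le e^\rho(1-\rho)\le1$. So the eigenvalues of $cP$ on $\one^\perp$ lie in $[-1,1]$, where $|\phi_L|\le1$. An entry of a matrix is bounded by its spectral norm, and therefore
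\[
\Big|Q_{ij}-\frac1n\Big|\le\|Q-J\|_2\le\frac1{\cosh(L\sqrt{2\rho})}\le2e^{-L\sqrt{2\rho}}\le\frac1{2n}.
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $\uu\in\K$, and define
\[
\Delta_z=\max_{j,k}\|\x_j(z)-\x_k(z)\|,\qquad\Phi_z=\sum_{j=1}^n\|\x_j(z)-\uu\|^2.
\]
Within block $z$, abbreviate $\x_j(z),\y_j(z),\g_j(z)$ to $\x_j,\y_j,\g_j$, and note that $\|\g_j\|\le LG$. The convex hull $H$ of $\x_1,\dots,\x_n$ has diameter $\Delta_z$, and it contains every $\y_j$ by Lemma~\ref{lem:Q}.

\paragraph{The diameter.}
By Lemma~\ref{lem:Q}, $Q=\frac12J+\frac12W$ for a stochastic matrix $W$. The rows of $J$ are equal, so $\y_j-\y_k$ is half the difference of two points of $H$. As $\Pi_\K$ is nonexpansive, \eqref{eq:update} gives $\Delta_{z+1}\le\Delta_z/2+2LG/\mu_z$. Summing over $z$ and using $\Delta_1=0$, we get
\begin{equation}\label{eq:diam}
\sum_{z=1}^{T/L}\Delta_z\le\sum_{z=1}^{T/L}\frac{4LG}{\mu_z}.
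\end{equation}

\paragraph{The potential.}
Because $Q$ is doubly stochastic, Jensen's inequality gives $\sum_j\|\y_j-\uu\|^2\le\Phi_z$. Hence
\begin{equation}\label{eq:pot}
\Phi_{z+1}\le\sum_{j=1}^n\Big\|\y_j-\uu-\frac{\g_j}{\mu_z}\Big\|^2\le\Phi_z-\frac2{\mu_z}\sum_{j=1}^n\langle\g_j,\y_j-\uu\rangle+\frac{nL^2G^2}{\mu_z^2}.
\end{equation}

\paragraph{The regret.}
Both $\x_i$ and $\y_j$ are within $\Delta_z$ of $\x_j$. For $t\in\T_z$, Assumptions~\ref{a2} and~\ref{a4} thus give
\begin{align*}
f_{t,j}(\x_i)-f_{t,j}(\uu)&\le G\Delta_z+\langle\nabla f_{t,j}(\x_j),\x_j-\uu\rangle-\tfrac\alpha2\|\x_j-\uu\|^2\\
&\le2G\Delta_z+\langle\nabla f_{t,j}(\x_j),\y_j-\uu\rangle-\tfrac\alpha2\|\x_j-\uu\|^2.
\end{align*}
Sum over $j$ and $t\in\T_z$, and apply \eqref{eq:pot} together with $\mu_z-L\alpha=\mu_{z-1}$:
\[
\sum_{t\in\T_z}\big(f_t(\x_i)-f_t(\uu)\big)\le2nLG\Delta_z+\frac{nL^2G^2}{2\mu_z}+\frac{\mu_{z-1}\Phi_z-\mu_z\Phi_{z+1}}2.
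\]
Now sum over $z$. The last term telescopes to at most $\mu_0\Phi_1/2\le nhR^2$. By \eqref{eq:diam}, the other two contribute at most $(8+\frac12)nL^2G^2\sum_z1/\mu_z$. This proves \eqref{eq:upper}.

\subsection{Proof of Corollaries~\ref{cor1} and~\ref{cor2}}
If $\alpha=0$, the right side of \eqref{eq:upper} is $nhR^2+9nLG^2T/(2h)$, and the stated $h$ makes each term equal to $3nGR\sqrt{LT/2}$. If $h=0$, the right side is $(9nLG^2/\alpha)\sum_{z\le T/L}1/z$, and the sum is at most $1+\ln(T/L)$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We use the construction of \citet{Wan25}. The losses are drawn at random in advance, so it suffices to bound $\E R_{T,1}$. By conditioning on its seed, we may assume that the algorithm is deterministic.

Let $r=\lceil n/4\rceil$. Only $2r-1\le n/2$ vertices have distance less than $r$ from vertex~1. Choose $n/2$ of the others and call them \emph{far}. Cut time into \emph{phases} after every $r$-th communication round, and attach a random number $w_k$ to phase $k$. During phase $k$, the far losses depend only on $w_k$, and the other losses are deterministic. Fewer than $r$ communications occur between the start of a phase and any decision in it. Therefore
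\begin{equation}\label{eq:blind}
\text{for $t$ in phase $k$, the decision $\x_1(t)$ is a function of $w_1,\dots,w_{k-1}$.}
\end{equation}
By \eqref{eq:gap}, the number of phases is $\lfloor C/r\rfloor+1\le\max\{1,8C/n\}\le M$.

Let the $w_k$ be independent uniform signs, let $T_k$ be the length of phase $k$, and set $S=\sum_kT_kw_k$. By Cauchy--Schwarz, $\E S^2=\sum_kT_k^2\ge T^2/M$. Let $\vv=(R/\sqrt d)\one\in\mathbb{R}^d$, so that $\|\vv\|=R$.

(a) Give the far learners the loss $-w_kG\langle\vv,\x\rangle/R$ and the others zero. By \eqref{eq:blind}, learner~1 has expected global loss zero. One of $\pm\vv$ has total loss $-nGR|S|/2$. Khintchine's inequality states that $\E|S|\ge(\E S^2/2)^{1/2}$ for any weighted sum $S$ of independent uniform signs \citep{Szarek76}. Thus $\E R_{T,1}\ge nGRT/\sqrt{8M}$.

(b) Give the far learners $\frac\alpha2\|\x-w_k\vv\|^2$ and the others $\frac\alpha2\|\x\|^2$. Their gradients have norm at most $2\alpha R$. Up to an additive term that does not depend on $\x$,
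\begin{equation}\label{eq:quad}
f_t(\x)=\frac{\alpha n}2\big(\|\x\|^2-w_k\langle\vv,\x\rangle\big).
\end{equation}
By \eqref{eq:blind}, this has nonnegative expectation at $\x_1(t)$. Its total at $S\vv/(2T)\in\K$ is $-\alpha nR^2S^2/(8T)$. Thus $\E R_{T,1}\ge\alpha nR^2T/(8M)$.

\subsection{Proof of Theorem~\ref{thm:log}}
We may assume that the algorithm communicates in every round, so that round $t$ lies in phase $k=\lceil t/r\rceil\le1+4(t-1)/n$. Use the quadratic losses of Section~\ref{sec:lower} with different $w_k$: draw $p$ uniformly from $[0,1]$ and, given $p$, let the $w_k\in\{0,1\}$ be independent with mean $p$. On $\K=[0,R/\sqrt d]^d$, the gradients have norm at most $\alpha R$.

Compare with $p\vv/2\in\K$. Given $p$, the bit $w_k$ is independent of $\x_1(t)$ by \eqref{eq:blind}, so \eqref{eq:quad} yields
\[
\E\big[f_t(\x_1(t))-f_t(p\vv/2)\big]=\frac{\alpha n}2\,\E\|\x_1(t)-p\vv/2\|^2\ge\frac{\alpha nR^2}8\,\E\Var(p\mid w_1,\dots,w_{k-1}).
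\]
The inequality uses \eqref{eq:blind} again, since the conditional mean minimizes the squared error. The posterior of $p$ is a $\mathrm{Beta}(a,b)$ distribution with $a+b=k+1$. Its variance is
\[
\frac{ab}{(a+b)^2(a+b+1)}=\frac{\E[p(1-p)\mid w_1,\dots,w_{k-1}]}{k+1},
\]
which has expectation $1/(6(k+1))$. Summing over $t$ and comparing with an integral,
\[
\E R_{T,1}\ge\frac{\alpha nR^2}{48}\sum_{t=1}^T\frac1{2+4(t-1)/n}\ge\frac{\alpha n^2R^2}{192}\ln\Big(1+\frac{2T}n\Big).
\]
The theorem follows because $n\ge2/\sqrt\rho$ by \eqref{eq:gap}.

\section{Conclusion}
The nearly optimal regret of D-OCO follows from the ordinary analysis of gradient descent once a block of gossip is viewed as a single stochastic matrix with entries at least $1/(2n)$. The network enters only through the number of rounds needed to apply that matrix. The matching logarithmic lower bound is the cost of estimating the bias of a coin that is tossed once per phase.

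\appendix
\section{Revisiting AD-FTGL}\label{app}
Here we prove \eqref{eq:wan} for AD-FTGL itself. The comparison with a virtual leader follows \citet{Wan25}, with two changes. The classical quadratic invariant of a two-step recurrence replaces the convergence theorem that they cite from \citet{Ye23}. A single comparison of two projections replaces their separate stability and drift estimates.

\subsection{The Algorithm}
Take $h>0$, $L$ as in \eqref{eq:wan}, $\sigma=1-\rho$, and $\theta=1/(1+\sqrt{1-\sigma^2})$. Define $\T_z$, $\mu_z$, and $\g_j(z)$ as before, and let $D(z)$ be the matrix with rows $\g_j(z)-L\alpha\x_j(z)$. The learners hold the rows of two matrices $Z$ and $Z'$, initially zero. At the start of each block $z\ge2$, they add $D(z-1)$ to both. In each round, they replace $(Z,Z')$ by $((1+\theta)PZ-\theta Z',Z)$. Let $\s_j(z)$ be row $j$ of $Z$ at the end of block $z$. The decisions are $\x_j(1)=\ze$ and
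\[
\x_j(z+1)=\argmin_{\x\in\K}\ \langle\s_j(z),\x\rangle+\frac{\mu_{z-1}}2\|\x\|^2.
\]

\subsection{Theoretical Guarantees}
\begin{thm}\label{thm:ftgl}
Under Assumptions~\ref{a1}--\ref{a4}, every learner of AD-FTGL satisfies
\[
R_{T,i}\le nhR^2+\sum_{z=1}^{T/L}\frac{9nL^2G(G+2\alpha R)}{\mu_z},
\]
and hence satisfies \eqref{eq:wan}.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:ftgl}}
\paragraph{Gossip.}
Define polynomials in $\lambda$ by $q_{-1}=q_0=1$ and $q_{k+1}=bq_k-\theta q_{k-1}$, where $b=(1+\theta)\lambda$. Then $q_k(1)=1$. The quantity $E_k=q_k^2-bq_kq_{k-1}+\theta q_{k-1}^2$ satisfies
\[
E_{k+1}=\theta(q_k^2-q_{k+1}q_{k-1})=\theta E_k,\qquad E_0=(1+\theta)(1-\lambda).
\]
For $\lambda\in[0,\sigma]$, the identity $(1-\theta)^2=\theta^2(1-\sigma^2)$ gives
\[
\frac{b^2}{4\theta}=\lambda^2\Big(1+\frac{\theta(1-\sigma^2)}4\Big)\le\lambda^2(2-\lambda)\le\lambda.
\]
Completing the square in $q_{k-1}$ shows that $E_k\ge(1-\lambda)q_k^2$. Hence $q_k^2\le2\theta^k$ on $[0,\sigma]$, and so $\|q_k(P)-J\|_2^2\le2\theta^k$. Moreover $\theta^L\le1/(14n)$, because $1/\theta\ge1+\sqrt\rho\ge2^{\sqrt\rho}$ and $L\sqrt\rho\ge\log_2(14n)$.

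The rows of $D(\tau)$ have norm at most $\Gamma=L(G+\alpha R)$, so $\|D(\tau)\|_F\le\sqrt n\,\Gamma$. Let $\av_z$ be the average row of $\sum_{\tau\le z}D(\tau)$, with $\av_0=\ze$. By linearity, $Z=\sum_{\tau<z}q_{(z-\tau)L}(P)D(\tau)$ at the end of block $z$. Therefore
\begin{equation}\label{eq:track}
\|\s_j(z)-\av_{z-1}\|\le\sqrt{2n}\,\Gamma\sum_{k\ge1}(14n)^{-k/2}=\frac{\sqrt{2n}\,\Gamma}{\sqrt{14n}-1}\le\Gamma.
\end{equation}

\paragraph{Distance to the leader.}
Let $\bar\x(z)=\Pi_\K(-\av_z/\mu_z)$. For $z\ge2$, the point $\x_j(z)$ still minimizes its objective after we add $L\alpha\|\x-\x_j(z)\|^2$ to it. This means that
\[
\x_j(z)=\Pi_\K\Big(-\frac{\s_j(z-1)-2L\alpha\x_j(z)}{\mu_z}\Big).
\]
By \eqref{eq:track}, $\|\s_j(z-1)-\av_z\|\le3\Gamma$. Hence
\[
\|\x_j(z)-\bar\x(z)\|\le\frac{3\Gamma+2L\alpha R}{\mu_z}\le\epsilon_z:=\frac{3L(G+2\alpha R)}{\mu_z}.
\]
This also holds for $z=1$, since $\|\bar\x(1)\|\le\Gamma/\mu_1$.

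\paragraph{Regret.}
For $t\in\T_z$, let
\[
m_{t,j}(\x)=f_{t,j}(\x_j(z))+\langle\nabla f_{t,j}(\x_j(z)),\x-\x_j(z)\rangle+\tfrac\alpha2\|\x-\x_j(z)\|^2.
\]
Then $m_{t,j}\le f_{t,j}$ on $\K$, and
\[
f_{t,j}(\x_i(z))\le f_{t,j}(\x_j(z))+2G\epsilon_z\le m_{t,j}(\bar\x(z))+3G\epsilon_z.
\]
Set $F_z(\x)=nh\|\x\|^2+\sum_{t\le zL}\sum_jm_{t,j}(\x)$. Up to a constant, $F_z(\x)/n=\langle\av_z,\x\rangle+\frac{\mu_z}2\|\x\|^2$, so $\bar\x(z)$ minimizes $F_z$ on $\K$. Consequently
\[
\sum_{t\in\T_z}f_t(\x_i(z))-3nLG\epsilon_z\le F_z(\bar\x(z))-F_{z-1}(\bar\x(z))\le\min_\K F_z-\min_\K F_{z-1}.
\]
Sum over $z$. The theorem follows from $\min_\K F_0=0$ and $\min_\K F_{T/L}\le nhR^2+\min_\K\sum_{t=1}^Tf_t$.

\end{document}
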